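# Non-Classical Critical Exponents from Polynomial Free Energies: Sharp Error Bounds and a Three-Halves Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial models of a phase transition obtain the order parameter by minimizing a polynomial free energy. Such a minimizer always has a rational critical exponent, while the exponents of real magnets are not known to be rational. We ask how closely a free energy of degree $d$ can reproduce an order parameter $(T_c-T)_+^\beta$, uniformly across the transition. For almost every $\beta\in(0,1)$, including every algebraic irrational, we prove that the best error of a free energy even in the magnetization is
$$\exp\Big(-\big(\tfrac{\pi}{2}\sqrt{\beta/3}+o(1)\big)\,d^{3/2}\Big).$$
Error $\exp(-c\,d^{3/2})$ is attainable for every $\beta$, and the power $3/2$ is optimal for every irrational $\beta$. The constant comes from an area law that describes how accuracy can be distributed over temperature scales. We also obtain the sharp rate for approximating $t^\beta$ by algebraic curves of degree $d$, the counterpart of the classical $\exp(-2\pi\sqrt{\beta d})$ law for rational functions.

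## 1 Introduction

Wei, Zampetakis, and Sous [1] predict across a phase transition in two steps. They fit a smooth surface $f(T,m)$, such as a polynomial of total degree $d$, and then minimize over the magnetization $m$ to obtain the order parameter. The second step is what produces a singularity from a smooth model. Both of their free-energy benchmarks are mean-field theories, in which the order parameter vanishes with exponent $\beta=1/2$.

Fluctuations change this exponent. For example, the three-dimensional Ising class has $\beta\approx0.3264$ [2]. The minimizer of a polynomial is semialgebraic, so its exponent is rational by Puiseux's theorem. An irrational exponent therefore forces an error that no amount of data can remove. How large is this error?

Two constructions suggest themselves. Replacing $\beta$ by a nearby fraction typically gives an error of about $d^{-2}$. Encoding a best rational approximant as a minimizer gives $\exp(-c\sqrt d)$ in the ordered phase [3–6]. We show that the true error is smaller than any exponential in $d$, and we determine its logarithm asymptotically.

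We make three contributions.

1. We find the sharp rate, including its constant, for almost every exponent (Theorem 3.1). The free energies that attain it have no spurious wells away from the target, in either phase.
2. We show that the power $3/2$ needs no arithmetic assumption beyond irrationality (Theorem 3.2).
3. We prove an area law. The logarithm of the inverse relative error, integrated over $\log(T_c-T)$, has total budget $(\pi^2/24+o(1))d^3$ for even free energies (Theorem 3.3).

## 2 Problem Setup

Let $t=T_c-T$, scaled to lie in $[-1,1]$, and fix $\beta\in(0,1)$. The target order parameter is $t_+^\beta$, where $t_+=\max(t,0)$.

**Free energies.** For $k\in\{1,2\}$, let $\mathbb P_d^{(k)}$ be the space of real polynomials $f(t,m)$ of total degree at most $d$ in which every power of $m$ is divisible by $k$. The case $k=2$ is the Landau class with symmetry $m\mapsto-m$. The case $k=1$ imposes no symmetry. Let $M_f(t)$ be the set of minimizers of $f(t,\cdot)$ on $[0,2]$. We study
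$$E_d=\inf_{f\in\mathbb P_d^{(k)}}\ \sup_{|t|\le1}\ \sup_{m\in M_f(t)}\big|m-t_+^\beta\big|.$$

**Exponents.** Write $\|u\|$ for the distance from $u$ to $\mathbb Z$. We say that $\beta$ is of *Roth type* if, for every $\eta>0$, there is $c_\eta>0$ with $\|h\beta\|\ge c_\eta h^{-1-\eta}$ for all integers $h\ge1$. Almost every number is of Roth type. So is every algebraic irrational, by Roth's theorem.

**Frequencies.** Put $y=m^k$ and $\gamma=k\beta$. On the curve $(t,m)=(e^x,e^{\beta x})$, the monomial $t^ny^j$ equals $e^{\lambda x}$, where $\lambda=n+\gamma j$ is its *frequency*. For integers $n$ and $j\ge0$, the conditions $n\ge0$ and $n+kj\le d$ are equivalent to
$$0\le\lambda\le d,\qquad j\le d\,w(\lambda/d),\qquad\text{where }\ w(\nu)=\frac1k\Big(\min\Big\{\frac\nu\beta,\frac{1-\nu}{1-\beta}\Big\}\Big)_+ . \tag{1}$$
Our results involve the quantities
$$N=d^{3/2},\qquad A=\frac{\pi^2}{2}\int_0^1w^2=\frac{\pi^2}{6k^2},\qquad c^*=\sqrt{2\beta A}=\frac\pi k\sqrt{\frac\beta3}.$$
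Throughout, $d$ is large, and $c,C$ denote positive constants independent of $d$.

## 3 Order Parameters with Bounded Error

### 3.1 The Three-Halves Law

**Theorem 3.1 (Sharp rate).** *If $\beta$ is of Roth type, then*
$$\lim_{d\to\infty}\frac{\log(1/E_d)}{d^{3/2}}=\frac\pi k\sqrt{\frac\beta3}.$$

Some arithmetic hypothesis is needed, since the infimum $E_d$ is eventually zero for rational $\beta$ (Appendix C). The arithmetic nature of physical exponents is unknown, so we also give a result that covers all of them.

**Theorem 3.2 (Arbitrary exponents).** *For every $\beta\in(0,1)$ and all large $d$,*
$$E_d\le2\exp\big(-\beta\lfloor d/60\rfloor^{3/2}\big).$$
*If $\beta$ is irrational, then $E_d\ge\exp(-(c^*+o(1))d^{3/2})$ along an infinite sequence of degrees.*

### 3.2 An Area Law

Theorem 3.1 follows from a statement that lets the accuracy vary with the distance to the transition.

**Theorem 3.3 (Area law).** *Let $\beta$ be of Roth type, let $\ell>0$, and let $\rho:[-\ell,0]\to(0,\infty)$ be continuous. Set $I=[-\ell N,0]$ and $\delta(x)=e^{-N\rho(x/N)}$. The following hold for all large $d$.*

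*(a) If $\int\rho>A$, no nonzero $F\in\mathbb P_d^{(k)}$ has, for every $x\in I$, a zero $(e^x,m)$ with $|me^{-\beta x}-1|\le\delta(x)$.*

*(b) If $\int\rho<A$, there is $f\in\mathbb P_d^{(k)}$ such that, for $m>0$:*

- *(i) $\partial_mf(e^x,m)$ has the strict sign of $m-e^{\beta x}$ whenever $x\in I$ and $|me^{-\beta x}-1|\ge\delta(x)$;*
- *(ii) $\partial_mf(-e^x,m)>0$ whenever $x\in I$;*
- *(iii) $\partial_mf(t,m)>0$ whenever $|t|\le e^{-\ell N}$ and $m\ge e^{-\beta\ell N+C\sqrt d}$.*

Parts (a) and (b) are proved in Appendices A and B. As an example, take $\rho$ constant, and let $L$ and $S$ be fixed multiples of $d^{3/2}$. Relative error $e^{-S}$ on $e^{-L}\le t\le1$ is then attainable if $LS<Ad^3$ and unattainable if $LS>Ad^3$.

*Proof of Theorem 3.1.* Let $0<b<c^*$. Take $\ell=b/\beta$ and $\rho(\xi)=b+\beta\xi+\varepsilon$. For small $\varepsilon>0$ we have $\int\rho=b^2/(2\beta)+\varepsilon\ell<A$, so part (b) supplies a free energy $f$. Its minimizers are within $e^{\beta x}\delta(x)\le e^{-bN}$ of the target for $t=e^x\ge e^{-\ell N}$. They equal zero for $t\le-e^{-\ell N}$. In the remaining interval, both the minimizers and the target lie in $[0,e^{-bN+C\sqrt d}]$. Hence $E_d\le e^{-bN+o(N)}$.

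Now let $b>c^*$. Take $\rho(\xi)=b+\beta\xi$, with $\ell<b/\beta$ so close to $b/\beta$ that $\int\rho>A$. Suppose some $f$ has error at most $e^{-bN}$. For $x\in I$, its minimizers at $t=e^x$ have relative error at most $\delta(x)<1$. They lie in $(0,2)$, so they are zeros of $F=m\,\partial_mf\in\mathbb P_d^{(k)}$. Moreover $F\ne0$, since otherwise every $m$ would be a minimizer. This contradicts part (a). ∎

The same two arguments with $k=1$, applied to the curve $m\,\partial_mf=0$ and to an arbitrary curve respectively, give a statement without any minimization.

**Corollary 3.4 (Algebraic approximation of $t^\beta$).** *Let $\beta$ be of Roth type. Let $\epsilon_d$ be the infimum of those $\epsilon$ for which some real algebraic curve of degree at most $d$ contains, for every $t\in[0,1]$, a point $(t,m)$ with $|m-t^\beta|\le\epsilon$. Then*
$$\epsilon_d=\exp\big(-(\pi\sqrt{\beta/3}+o(1))\,d^{3/2}\big).$$

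**Remark 3.5 (Heuristic for the power $3/2$).** Sum monomials against a Gaussian of variance $\tau$ in frequency. By Poisson summation, the result is a sum over the branches $t^\gamma e^{2\pi i\gamma h}$ of $t^\gamma$, with weights $e^{-2\pi^2\tau h^2}$. With $J$ powers of $y$, one can cancel the branches $|h|<J/2$. This leaves relative error $e^{-\pi^2\tau J^2/2}$.

The dominant frequency moves at speed $\tau$ in $\log t$. Integrating the exponent over $\log t$ therefore gives $\frac{\pi^2}2\int J^2\,d\lambda=Ad^3$. Uniform error $e^{-S}$ costs $S^2/(2\beta)$ of this budget. Formally, $J=2$ on a frequency range of length $d$ gives $S=2\pi\sqrt{\beta d}$, which is the known constant for rational functions.

## 4 Related Work

Newman [3] discovered root-exponential rational approximation. Ganelius [4] and Vyacheslavov [5] found the exponential rate for $t^\beta$ on $[0,1]$. Stahl [6] proved that the best error in degree $d$ is asymptotic to $4^{1+\beta}|\sin\pi\beta|\,e^{-2\pi\sqrt{\beta d}}$. Thus even a rational function with as many coefficients as our free energy reaches only $e^{-\Theta(d)}$. The composite approximants of [7, 8] treat rational exponents, for which our infimum is eventually zero.

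Approximation by a polynomial minimizer was introduced by Marx et al. [9], who proved an $O(d^{-1/2})$ rate in $L^1$ for Lipschitz targets. Henrion, Korda, and Lasserre [10] gave exact representations for classes of algebraic and piecewise polynomial targets, and left the optimal rate open. We determine the best possible rate for the power singularity.

Coman and Poletsky [11] bounded a polynomial on the bidisk by its values on $\{(e^z,e^{\beta z}):|z|\le1\}$. The sharp factor is $\exp(\frac12d^2\log d+O(d^2))$ for Diophantine $\beta$. Their problem involves the same exponential sums, but it measures the size of a polynomial on a fixed compact set. Ours concerns the location of its zeros, all the way to the branch point.

Several of our tools have classical precedents. We isolate one coefficient by annihilating the others, as in [11]. We compare the maximal term with a convex envelope, as in Wiman–Valiron theory [12]. Balancing truncation against discretization is standard in rational approximation [13]. Small linear forms in several powers of $t$ go back to the Hermite–Padé approximants of Mahler [14]. Appendix C uses a sum of squares that is small on the graph of the target, following [9].

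## 5 Conclusion

A polynomial free energy cannot have an irrational critical exponent, but it can imitate one with error $\exp(-c\,d^{3/2})$. For almost every exponent, the optimal constant is set by the squared width of the set of available monomials. The rationality of their exponents therefore places very little restriction on the order parameters that polynomial models can represent.

**Limitations.** Our results concern approximation. The lower bound holds however the surface is fitted, but we do not claim that regression on one phase finds the polynomials we construct. Their coefficients span a very large range, and they are designed to match only the order parameter. The proofs are asymptotic in $d$ and use exact scale invariance, so they do not cover corrections to scaling. The sharp constant is proved only for exponents of Roth type.

# Appendix

For real $h$, write $q^h=e^{2\pi i\gamma h}$. Given a $C^1$ function $\nu$ on $[-\ell,0]$ with $\nu'>0$, its *envelope* is $\Phi(x)=d\int_0^x\nu(s/N)\,ds$ for $x\in I$. It satisfies
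$$\Phi'(x)=d\,\nu(x/N),\qquad \Phi''(x)=d^{-1/2}\nu'(x/N)\asymp d^{-1/2}.$$
By uniform continuity, $\Phi''(x)$ and $\rho(x/N)$ change by a factor $1+o(1)$ when $x$ moves by $o(N)$.

## A Proof of the Lower Bound

We prove Theorem 3.3(a) for any irrational $\beta$, along any sequence of degrees for which
$$\Sigma_d:=\sum_{h=1}^d\log\frac1{\|h\gamma\|}=o(N). \tag{2}$$
For $\beta$ of Roth type, $\Sigma_d=O(d\log d)$ for all $d$. For any irrational $\beta$, the same bound holds when $d+1$ is a continued-fraction denominator of $\gamma$, because then $\|h\gamma\|\ge1/(2d+2)$ for $1\le h\le d$. Together with the deduction in Section 3.2, this also proves the lower bound in Theorem 3.2.

**The envelope.** Since $\int\rho>A$, we can fix $\varepsilon>0$ such that
$$\frac{\pi^2}2\int_{-\varepsilon}^{1+\varepsilon}(w+\varepsilon)^2=\kappa\int\rho\qquad\text{with }(1+2\varepsilon)\kappa<1.$$
Define $\nu$ by $\nu(-\ell)=-\varepsilon$ and
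$$\tfrac{\pi^2}2\,\nu'\,(w(\nu)+\varepsilon)^2=\kappa\rho. \tag{3}$$
Then $\nu(0)=1+\varepsilon$. Let $\Phi$ be its envelope.

Suppose $F\ne0$ has the zeros described in (a). Distinct monomials have distinct frequencies, so we may index the coefficients of $F$ as $\alpha_\lambda$. If $|u|\le\delta(x)$ and $kj\le d$, then $|(1+u)^{kj}-1|\le2d\,\delta(x)$. Comparing $F(e^x,e^{\beta x})$ with the nearby zero gives
$$\Big|\sum_\lambda\alpha_\lambda e^{\lambda x}\Big|\le2d\,\delta(x)\sum_\lambda|\alpha_\lambda|e^{\lambda x},\qquad x\in I. \tag{4}$$

**Localization.** Choose $(\lambda_0,x_0)$ to maximize $|\alpha_\lambda|e^{\lambda x-\Phi(x)}$ over all frequencies and all $x\in I$. The slope $\Phi'$ runs from $-\varepsilon d$ to $(1+\varepsilon)d$, while $0\le\lambda_0\le d$. Hence $\Phi'(x_0)=\lambda_0$, and $x_0$ is at distance at least $cN$ from the ends of $I$. Put
$$\rho_0=\rho(x_0/N),\quad V=d^{5/4},\quad\tau=(1+2\varepsilon)\Phi''(x_0),\quad b_\mu=\frac{\alpha_{\lambda_0+\mu}\,e^{\mu x_0}}{\alpha_{\lambda_0}},\quad G(v)=\sum_\mu b_\mu e^{\mu v}.$$
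Then $b_0=1$. For $|v|\le V$, maximality and Taylor's theorem give
$$B_\mu(v):=|b_\mu|e^{\mu v-\tau v^2/2}\le e^{-\varepsilon\Phi''(x_0)v^2/2}.$$
In particular, $B_\mu\le1$ on $[-V,V]$ and $B_\mu(\pm V)\le e^{-cd^2}$. By (4),
$$|G(v)|e^{-\tau v^2/2}\le e^{-N\rho_0+o(N)},\qquad|v|\le V. \tag{5}$$

**Passing to the imaginary direction.** For real $s$, define
$$\widetilde G(s)=\sum_{|\mu|\le\tau V}b_\mu e^{\mu^2/(2\tau)}e^{i\mu s}=\sqrt{\frac\tau{2\pi}}\int_{\mathbb R}\sum_{|\mu|\le\tau V}b_\mu e^{\mu v}e^{-\tau(v-is)^2/2}\,dv.$$
Each $B_\mu$ is a Gaussian centered at $\mu/\tau$. If $|\mu|\le\tau V$, its integral outside $[-V,V]$ is at most $C\tau^{-1/2}\max B_\mu(\pm V)$. If $|\mu|>\tau V$, the same bound holds for its integral inside $[-V,V]$.

We may therefore restrict the integral to $[-V,V]$ and replace the sum by $G$, at a total cost of $e^{\tau s^2/2-cd^2}$. By (5), uniformly in $s$,
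$$|\widetilde G(s)|\le e^{\tau s^2/2-N\rho_0+o(N)}. \tag{6}$$

**Isolating one coefficient.** We have $\tau V=O(d^{3/4})$, and $w$ is Lipschitz. By (1), every monomial contributing to $\widetilde G$ has
$$0\le j<J:=\min\big\{d+1,\lfloor d(w(\lambda_0/d)+\varepsilon)\rfloor\big\}.$$
Let $j_0$ be the power of $y$ in the monomial of frequency $\lambda_0$, and write
$$\prod_{0\le j<J,\ j\ne j_0}\frac{\zeta-q^{j-j_0}}{1-q^{j-j_0}}=\sum_{l=0}^{J-1}p_l\zeta^l.$$
Since $|1-q^h|\ge4\|h\gamma\|$, we have $\sum|p_l|\le e^{2\Sigma_d}$.

Because $e^{2\pi i\mu}=q^{j-j_0}$, the combination $\sum_lp_l\widetilde G(s+2\pi l)$ retains exactly the terms with $j=j_0$. For these terms $\mu$ is an integer. The average of the combination over $s\in[-\pi J,-\pi J+2\pi]$ is therefore $b_0=1$.

This average uses $\widetilde G$ only on $[-\pi J,\pi J]$. By (3), $\tau\pi^2J^2/2\le(1+2\varepsilon)\kappa\rho_0N$. Hence (2) and (6) give
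$$1\le\exp\big(((1+2\varepsilon)\kappa-1)\rho_0N+o(N)\big).$$
Since $\rho_0\ge\min\rho>0$, this is false for large $d$. ∎

## B Construction of the Free Energy

We construct $\partial_yf$ as a sum of blocks, each responsible for one temperature scale. Let
$$\varphi(u)=(2\pi\tau)^{-1/2}e^{-u^2/(2\tau)},\qquad g_h=e^{-2\pi^2\tau h^2}.$$
We use the identity $\varphi(u)e^{uv}=e^{\tau v^2/2}\varphi(u-\tau v)$ and the Poisson formulas
$$\sum_{n\in\mathbb Z}\varphi(n+u)=\sum_{h\in\mathbb Z}g_he^{2\pi ihu},\qquad\sum_{n\in\mathbb Z}(-1)^n\varphi(n+u)=\sum_{h\in\mathbb Z+1/2}g_he^{2\pi ihu}. \tag{7}$$
For an integer $H\ge1$, define
$$R_+(\zeta)=\prod_{h\in\mathbb Z,\ |h|\le H}(1-\zeta q^h),\qquad R_-(\zeta)=(1+\zeta)\prod_{h\in\mathbb Z+1/2,\ |h|\le H}(1-\zeta q^h).$$
These are real polynomials of degree $2H+1$. They satisfy $R_\pm(0)=1$ and $\zeta^{2H+1}R_\pm(1/\zeta)=\mp R_\pm(\zeta)$.

In the rest of this appendix, $\beta$ is of Roth type. Since $\|h\gamma\|\ge\frac12\|2hk\beta\|$, we have
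$$|h|\,\|h\gamma\|\ge d^{-o(1)}\qquad\text{uniformly for }h\in\tfrac12\mathbb Z,\ 0<|h|\le d. \tag{8}$$

**Lemma B.1 (Size of the products).** *Let $1\le H,K\le d$ and $B=\exp(d^{1/8})$. Let $U_\pm$ be the Taylor polynomial of $1/R_\pm$ through order $K-1$. For large $d$, the absolute values of the coefficients of each of $R_\pm$, $R_\pm'$, and $U_\pm$ sum to at most $B$. Moreover, $R_+(z)\ge(1-z)/B$ and $R_-(z)\ge1/B$ for $z\in[0,1]$.*

*Proof.* We use the discrepancy bound for numbers of Roth type together with Koksma's inequality [15, Chapter 2, Theorems 3.2 and 5.1]. They state that for every $\eta>0$ and every $1$-periodic $u$ of bounded variation,
$$\Big|\sum_{l=1}^Mu(l\gamma)-M\int_0^1u\Big|\le C_\eta M^\eta\operatorname{Var}(u).$$
For $|\zeta|\le1-d^{-4}$, the function $u(s)=\log|1-\zeta e^{2\pi is}|$ has mean zero and variation $O(\log d)$. Absorbing the starting index of the product into the argument of $\zeta$, we obtain
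$$\big|\log|R_\pm(\zeta)|\big|\le d^{1/10},\qquad|\zeta|\le1-d^{-4}.$$
Cauchy's estimates for $R_\pm$ and $1/R_\pm$ now give the coefficient bounds.

Conjugate factors pair up, so $R_\pm\ge0$ on $[0,1]$. The lower bounds follow for $z\le1-d^{-4}$. On the remaining interval, each factor with $h\ne0$ has modulus at least $d^{-2}$ by (8), and changes by at most $d^{-4}$. The product of these factors therefore changes by a factor $1+o(1)$. ∎

**Lemma B.2 (One block).** *Let $H,K\in[cd,d]$ be integers, let $\tau\asymp d^{-1/2}$, and put $J=2H+4K+1$. There are real numbers $a_{nj}$, for $n\in\mathbb Z$ and $0\le j\le J$, such that*
$$|a_{nj}|\le e^{Cd},\qquad a_{nJ}=1+(-1)^n,\qquad a_{nj}=0\ \text{ for }J-K<j<J,$$
*and the functions*
$$\Psi_\pm(\theta,z)=\sum_{n,j}a_{nj}(\pm1)^nz^j\varphi(n+\gamma j-\theta)$$
*satisfy, for all $\theta\in\mathbb R$ and $z\ge0$, with $Z=\max(1,z)$,*
$$\Psi_-\ge e^{-Cd}Z^J,\qquad\operatorname{sgn}(z-1)\Psi_+\ge Z^J\Big(e^{-Cd}\frac{|z-1|}Z-e^{Cd-2\pi^2\tau H^2}\Big).$$

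*Proof.* Let $W(\zeta)=(\zeta(1+\zeta)^2)^K$, and define
$$\chi^{(1)}_\pm=\mp R_\pm(\zeta)\big(U_\pm(\zeta)+\zeta^{4K}U_\pm(1/\zeta)\big),\qquad\chi_\pm^{(2)}=\mp R_\pm W,\qquad\chi_\pm=\chi_\pm^{(1)}+\chi_\pm^{(2)}.$$
Both $\chi_\pm$ and $\chi_\pm^{(1)}$ equal $\mp1+O(\zeta^K)$. Also $\zeta^J\chi_\pm(1/\zeta)=\mp\chi_\pm(\zeta)$. Let $\chi_{\pm,j}$ denote the coefficients of $\chi_\pm$, and set
$$a_{nj}=\chi_{+,j}+(-1)^n\chi_{-,j}.$$
The three stated properties of $a_{nj}$ follow. In addition $a_{n,J-j}=-a_{1-n,j}$, so
$$\Psi_\pm(\theta,z)=\mp z^J\Psi_\pm(1+\gamma J-\theta,1/z).$$
It therefore suffices to treat $z\le1$. Split $\Psi_\pm=\Psi_\pm^{(1)}+\Psi_\pm^{(2)}$ according to the two parts of $\chi_\pm$.

*Small $z$.* The terms with $j=0$ contribute $2\sum_{n\text{ odd}}\varphi(n-\theta)\ge e^{-C\sqrt d}$ to $\mp\Psi^{(1)}_\pm$. For $z\le1/2$, the other terms total at most $CdB^22^{-K}$ in modulus. Thus
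$$\mp\Psi_\pm^{(1)}\ge e^{-C\sqrt d},\qquad0\le z\le\tfrac12. \tag{9}$$
For $z\le1/4$ we also have $|\Psi_\pm^{(2)}|\le CdB\,W(z)\le CdB2^{-K}$. This proves the lemma in that range.

*The range $1/4\le z\le1$.* By (7),
$$\Psi_\pm=\sum_{h\in\mathbb Z}g_he^{-2\pi ih\theta}\chi_\pm(zq^h)+\sum_{h\in\mathbb Z+1/2}g_he^{-2\pi ih\theta}\chi_\mp(zq^h), \tag{10}$$
and the same formula holds for each of the two parts. Below, $h$ runs over $\frac12\mathbb Z$. Put
$$s_+=1-z,\qquad s_-=1,\qquad\omega=\sum_{|h|>H}g_h\le e^{-2\pi^2\tau H^2}.$$
In the expansion of $\Psi_\pm$, every factor $R_+(zq^h)$ or $R_-(zq^h)$ with $|h|\le H$ has modulus at most $Bs_\pm$. For $\Psi_-$ this is Lemma B.1. For $\Psi_+$, the factor vanishes at $z=1$ and its derivative is at most $B$ in modulus.

Next, $|1+zq^h|^2=(1+z)^2-4z\sin^2(\pi h\gamma)$ gives $|W(zq^h)|\le W(z)e^{-K\|h\gamma\|^2}$. For $0<|h|\le H$, (8) yields
$$2\pi^2\tau h^2+K\|h\gamma\|^2\ge\sqrt{\tau K}\,|h|\,\|h\gamma\|\ge d^{1/5}.$$
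Thus the term $h=0$ dominates the other terms of $\Psi^{(2)}_\pm$ with $|h|\le H$, and
$$\mp\Psi_\pm^{(2)}\ge s_\pm W(z)\big(B^{-1}-4HBe^{-d^{1/5}}\big)-B4^K\omega\ge\frac{s_\pm W(z)}{2B}-e^{Cd}\omega.$$

If $z\le1/2$, the first part has the correct sign by (9). If $z\ge1/2$, then $W(z)\ge(9/8)^K$, while (10) gives $|\Psi_\pm^{(1)}|\le2B^2((4H+1)s_\pm+\omega)$. In both cases,
$$\mp\Psi_\pm\ge e^{-Cd}s_\pm-e^{Cd}\omega.$$
For $\Psi_-$, the last term is absorbed because $\omega\le e^{-cN}$. ∎

*Proof of Theorem 3.3(b).* Fix $a>0$ and $\kappa>1$ with $a+\kappa\int\rho<A$. Define $\nu$ by
$$\frac{\pi^2}2\int_0^{\nu(\xi)}w^2=a+\kappa\int_{-\ell}^\xi\rho.$$
Its values lie in a compact subset of $(0,1)$, and $\frac{\pi^2}2\nu'w(\nu)^2=\kappa\rho$. Let $\Phi$ be its envelope. Fix a small $\varepsilon>0$ such that $\kappa'=(1-\varepsilon)(1-5\varepsilon)^2\kappa>1$.

For each integer $p\in I$, put $\lambda_p=\Phi'(p)$ and $D_p=d\,w(\lambda_p/d)\asymp d$. Apply Lemma B.2 with
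$$\tau=(1-\varepsilon)\Phi''(p),\qquad K=\lfloor\varepsilon D_p\rfloor,\qquad H=\lfloor(1-5\varepsilon)D_p/2\rfloor.$$
Uniformly in $p$,
$$J\le(1-\varepsilon)D_p+1,\qquad2\pi^2\tau H^2=(\kappa'+o(1))N\rho(p/N). \tag{11}$$
With $\lambda=n+\gamma j$, define
$$F_p(t,y)=e^{\Phi(p)}\sum_{n,j:\ |\lambda-\lambda_p|\le d^{3/4}}a_{nj}\,\varphi(\lambda-\lambda_p)\,e^{-\lambda p}\,t^ny^j,\qquad F=\sum_pF_p.$$
By (1), (11), and the Lipschitz continuity of $w$, we have $yF\in\mathbb P_d^{(k)}$. We now determine the sign of $F$.

*Large $y$.* Let $0<|t|\le1$ and $\bar t=\max(|t|,e^{-\ell N})$. We claim that, for a large constant $C_1$,
$$F_p(t,y)>0\quad\text{for every }p,\qquad\text{whenever }y\ge\bar t^{\,\gamma}e^{C_1\sqrt d}. \tag{12}$$
The terms with $j=J$ are positive for even $n$ and zero for odd $n$. Every other nonzero term has $j\le J-K$. Given such a term, choose an even $n'$ such that $\lambda'=n'+\gamma J$ lies in the summation window and $|\lambda'-\lambda|\le2$. Then
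$$n-n'=\gamma(J-j)+\lambda-\lambda'\ge0.$$
The ratio of the two Gaussian weights is at most $e^{Cd^{5/4}}$. The factors $e^{(\lambda'-\lambda)p}$ and $\bar t^{\,\lambda-\lambda'}$ are each at most $e^{2\ell N}$. The modulus of the given term, divided by the positive term $(n',J)$, is therefore at most
$$e^{CN}(\bar t^{\,\gamma}/y)^{J-j}\le e^{CN-C_1K\sqrt d}.$$
There are $O(d^2)$ terms and $K\asymp d$, so (12) follows.

Now let $t=\pm e^x$ with $x\in I$, and write $y=e^{\gamma x}z$. By (12), we may assume $0\le z\le e^{C_1\sqrt d}$. When $t>0$, we also assume $|z-1|\ge\delta(x)$, which the hypothesis of (i) implies. The desired sign of $F$ is $\operatorname{sgn}(z-1)$ for $t>0$ and positive for $t<0$. Put
$$v=x-p,\qquad\Delta=\Phi(x)-\Phi(p)-\lambda_pv\ge cd^{-1/2}v^2.$$

*Near blocks, $|v|\le d^{9/8}$.* Here $\tau|v|=o(d^{3/4})$, so the truncation is negligible:
$$F_p=e^{\Phi(x)-\Delta+\tau v^2/2}\Big(\Psi_\pm(\lambda_p+\tau v,z)+O(e^{-cd^2}Z^J)\Big).$$
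For $t>0$ we have $|z-1|/Z\ge\delta(x)/2$. By (11), $e^{-2\pi^2\tau H^2}=\delta(x)^{\kappa'+o(1)}$, with $\kappa'>1$. Lemma B.2 therefore shows that every near block has the desired sign, for either sign of $t$. It also shows that a block with $|v|\le1$ has modulus at least $e^{\Phi(x)-CN}$.

*Far blocks, $|v|>d^{9/8}$.* Each term of $F_p$ has modulus at most
$$e^{\Phi(x)+Cd}Z^d\cdot\varphi(u)e^{uv-\Delta},\qquad\text{where }u=\lambda-\lambda_p,\ |u|\le d^{3/4}.$$
If $|v|\le d^{4/3}$, then $\varphi(u)e^{uv}\le\varphi(0)e^{\tau v^2/2}$, and
$$\Delta-\tau v^2/2=(\varepsilon+o(1))\Phi''(p)v^2/2\ge cd^{7/4}.$$
If $|v|>d^{4/3}$, then $|uv|=o(\Delta)$ and $\Delta\ge cd^{7/4}$. Since $Z^d\le e^{C_1N}$, the far blocks total at most $e^{\Phi(x)-cd^{7/4}}$ in modulus. They cannot change the sign given by the near blocks.

Thus $F$ has the signs required by (i) and (ii). By (12), it has the sign required by (iii) for $t\ne0$, and it is nonnegative there at $t=0$ by continuity. Choose $\eta>0$ smaller than the minimum of $-F(e^x,e^{\gamma x}z)$ on the compact set $\{x\in I,\ 0\le z\le1-\delta(x)\}$. Then
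$$f(t,m)=\int_0^{m^k}\big(F(t,y)+\eta\big)\,dy$$
belongs to $\mathbb P_d^{(k)}$ and satisfies (i)–(iii). ∎

## C Arbitrary Exponents

We prove the upper bound in Theorem 3.2. Set $H=\lfloor d/60\rfloor$, $L=H^{3/2}$, and $\tau=H^{-1/2}$. Define $\varphi$, $g_h$, and $R=R_+$ as in Appendix B.

**Exponents very close to a fraction.** Suppose $|r\gamma-p|\le e^{-L}$ for some integers $p$ and $1\le r\le H$. For large $d$ we have $1\le p\le kr$. For $\eta>0$, consider
$$f=y\big((y^r-t^p)^2-\eta t\big)\in\mathbb P_d^{(k)}.$$
For $t\le0$, its only minimizer is zero. For $t>0$, its minimum is negative, so every minimizer satisfies $|m^{kr}-t^p|\le\sqrt\eta$. Letting $\eta\to0$ gives
$$E_d\le\sup_{0\le t\le1}|t^{p/(kr)}-t^\beta|\le C|r\gamma-p|\le2e^{-\beta L}.$$
In particular, $E_d$ is eventually zero for rational $\beta$.

**All other exponents.** We may now assume $\|h\gamma\|>e^{-L}$ for $1\le h\le H$. Then
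$$\Pi:=\prod_{h=1}^H\sin^2(\pi h\gamma)\ge e^{-2HL}.$$
For $z\ge0$, we have $|1-zq^h|\ge(1+z)|\sin\pi h\gamma|$. Hence
$$|R(z)|\ge\Pi\,|1-z|\,(1+z)^{2H}. \tag{13}$$
For integers $|h|\le H$, we have $R(q^h)=0$. For $h>H$,
$$R(q^h)=(1-q^h)\binom{h-1}{H}_q\binom{h+H}{H}_q\prod_{l=1}^H(1-q^l)^2.$$
Gaussian binomial coefficients are polynomials in $q$ with nonnegative coefficients, so on $|q|=1$ they are bounded by the ordinary binomial coefficients. Using conjugation for negative $h$, we obtain
$$|R(q^h)|\le32^{|h|}\,\Pi,\qquad|h|>H. \tag{14}$$

Write $R=\sum_jr_j\zeta^j$, so that $|r_j|\le\binom{2H+1}j$. Define
$$\Theta_a(t,y)=\sum_j\sum_{|n|\le12H}r_j\,\varphi(n+\gamma j-a)\,t^ny^j,\qquad S=\int_{-2H}^{2H}\Theta_a^2\,e^{-a^2/\tau}\,da.$$
Let $t=e^x$ with $x\in[-L,0]$, and let $y=e^{\gamma x}z$. Completing squares and using (7) gives
$$S=e^{2\tau x^2}\int_{-2H}^{2H}\psi(a+\tau x,z)^2\,e^{-(a-\tau x)^2/\tau}\,da,$$
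where, for $|\theta|\le3H$,
$$\psi(\theta,z)=\sum_{h\in\mathbb Z}g_he^{-2\pi ih\theta}R(zq^h)+O\big((1+z)^{2H+1}e^{-7HL}\big).$$
The error term accounts for the omitted indices $|n|>12H$, which have $|n+\gamma j-\theta|\ge4H$.

At $z=1$, (14) and $2\pi^2>19$ give $|\psi|\le\Pi e^{-19L}$. If instead $|z-1|\ge e^{-L}$, then $|1-z|\ge(1+z)e^{-L}/3$. The mean of $\psi(a+\tau x,z)$ over $a\in[\tau x,\tau x+1]$ is $R(z)$ plus the error term, so by (13) it has modulus at least $\Pi e^{-L}/4$. By Cauchy–Schwarz in the second case,
$$S\le\Pi^2e^{2\tau x^2-30L}\quad\text{if }z=1,\qquad S\ge\Pi^2e^{2\tau x^2-3L}\quad\text{if }|z-1|\ge e^{-L}. \tag{15}$$

We place a threshold between these two levels. Let
$$Y(t)=\Pi^2e^{-10L}\sum_{n\text{ odd},\ |n|\le5H}e^{-n^2/(8\tau)}\,t^{n+24H}.$$
This is an odd polynomial with positive coefficients, so it is strictly increasing. Completing the square gives, uniformly for $x\in[-L,0]$,
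$$t^{-24H}Y(t)=\Pi^2e^{2\tau x^2-10L+o(L)}. \tag{16}$$
With $t_0=e^{-L}$, set
$$f=y\,\big[t^{24H}S(t,y)-Y(t)+Y(t_0)\big].$$
This is a polynomial of degree at most $48H+k(4H+3)\le d$. The term $t^{24H}S$ is nonnegative everywhere, being an integral of squares.

For $t<t_0$, the bracket is positive, so zero is the only minimizer. For $t_0\le t\le1$, (15) and (16) show that the bracket is positive when $|z-1|\ge e^{-L}$. Every minimizer is then either zero or within $e^{-L}$ of $t^\beta$. For $2t_0\le t\le1$, we have $Y(t_0)\le Y(t)/2$, so the bracket is negative at $z=1$ and zero is not a minimizer. Therefore
$$E_d\le\max\{(2t_0)^\beta,\ e^{-L}\}\le2e^{-\beta L}.\qquad∎$$
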